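\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=3truecm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Upper deviations of the crossing time]{Sharp upper deviations of the crossing time for the simple random walk in nonnegative potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time that the simple random walk on $\Z^d$, $d\ge2$, takes to reach a remote site under the quenched path measure of an i.i.d.\ nonnegative potential. The potential is assumed to be nonconstant, to have an exponential moment, and to have zero in its support. For each nonzero lattice vector $\xi$ we find a constant $\tau$ such that, almost surely and uniformly in $t\ge(\tau+\epsilon)n$, the crossing to $n\xi$ takes at least $t$ steps with probability $\exp\{-(1+o(1))(t-\tau n)\lambda_t\}$. Here $\lambda_t$ is the principal Dirichlet eigenvalue in the box of radius $t$. In the same range we obtain the second-order term of the quenched Feynman--Kac kernel. If the potential has an atom at zero, we also determine the averaged tail with its exact constant: in the same range for $d\ge3$, and as $t/n\to\infty$ for $d=2$.
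\end{abstract}
\maketitle

\section{Introduction}

\subsection{The model}
Fix $d\ge2$. Under $P^x$, the process $(S_k)_{k\ge0}$ is the simple random walk on $\Z^d$ started from $x$, and $H(y):=\inf\{k\ge0;S_k=y\}$. The potential $\omega=(\omega(x))_{x\in\Z^d}$ consists of i.i.d.\ $[0,\infty)$-valued random variables which are not almost surely constant. Its law is denoted by $\P$. Put
\[
e(x,y):=E^x\Bigl[e^{-\sum_{k<H(y)}\omega(S_k)};H(y)<\infty\Bigr],\qquad a(x,y):=-\log e(x,y).
\]
Zerner \cite{Zer} proved that if $\E[\omega(0)]<\infty$, then $a(0,nx)/n$ converges almost surely and in $L^1$ to a norm $\alpha(x)$, the Lyapunov exponent.

Our subject is the crossing time $H(x)$ under the quenched path measure
\[
Q_\omega^{0,x}(\,\cdot\,):=e(0,x)^{-1}E^0\Bigl[e^{-\sum_{k<H(x)}\omega(S_k)};\ \cdot\ ,\,H(x)<\infty\Bigr].
\]
When the potential takes arbitrarily small values, there are large pockets in which the walk can wait cheaply. The price of waiting is measured by an eigenvalue. For finitely supported $f:\Z^d\to\R$ let
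\[
\cE(f):=\frac1{2d}\sum_{\{y,y'\}}(f(y)-f(y'))^2+\sum_y(e^{\omega(y)}-1)f(y)^2,
\]
where the first sum is over nearest-neighbor edges. For finite $D\subset\Z^d$ set
\[
\lambda(D):=\min\{\cE(f);\ \|f\|_2=1,\ f=0\text{ off }D\},\qquad\lambda_t:=\lambda([-t,t]^d\cap\Z^d).
\]

\subsection{Main results}
The following conditions will be used.
\begin{enumerate}
\item[\bf(A)] $\E[e^{\gamma\omega(0)}]<\infty$ for some $\gamma>0$.
\item[\bf(B1)] $\P(\omega(0)<\epsilon)>0$ for every $\epsilon>0$.
\item[\bf(B2)] $\P(\omega(0)=0)>0$.
\end{enumerate}
Throughout, $\xi\in\Z^d\setminus\{0\}$ is fixed, $t$ is an integer, and we abbreviate $Q_n:=Q_\omega^{0,n\xi}$ and $H:=H(n\xi)$. The first theorem requires no regularity of the law of $\omega(0)$ near zero.

\begin{thm}\label{thm:quenched}
Assume (A) and (B1). There is a constant $\tau=\tau(\xi)\in[\|\xi\|_1,\infty)$ such that, $\P$-a.s., the following hold for every $\epsilon>0$.
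\begin{enumerate}
\item As $n\to\infty$, uniformly in $t\ge(\tau+\epsilon)n$,
\[
-\log Q_n(H\ge t)=(1+o(1))(t-\tau n)\lambda_t .
\]
The same is true of $Q_n(H=t)$ when $t-n\|\xi\|_1$ is even.
\item For all large $n$, $Q_n(H\ge(\tau-\epsilon)n)\ge\exp\{-n^{1/2+\epsilon}\}$.
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:eigen} below, $\lambda_t$ is slowly varying and tends to zero. Hence Theorem~\ref{thm:quenched} gives, almost surely and for every $u>0$,
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}\frac{-1}{n\lambda_n}\log Q_n(H\ge un)=(u-\tau)_+ .
\end{equation}
Under (B2) the speed is explicit. Let $\nu:=-\log\P(\omega(0)=0)$, and let $\mu_d$ be the principal Dirichlet eigenvalue of $-\frac1{2d}\Delta$ in the ball of unit volume in $\R^d$.

\begin{cor}\label{cor:atom}
Assume (A) and (B2). Then $\P$-a.s., for every $u>0$,
\[
\lim_{n\to\infty}\frac{(\log n)^{2/d}}{n}\log Q_n(H\ge un)=-\mu_d\Bigl(\frac\nu d\Bigr)^{2/d}(u-\tau)_+ .
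\]
Moreover, a slow crossing makes an almost macroscopic detour: $\P$-a.s., for $u>\tau$ and $\eta\in(0,1)$,
\[
Q_n\Bigl(\max_{k\le H}\dist(S_k,[0,n\xi])>n^{1-\eta}\Bigm|H\ge un\Bigr)\longrightarrow1 .
\]
\end{cor}

Next we consider the Feynman--Kac kernel
\[
p_t(x,y):=E^x\bigl[e^{-\sum_{k<t}\omega(S_k)};S_t=y\bigr].
\]
At small nonzero velocities its leading exponential order does not depend on $t$. The next theorem identifies the first term that does.

\begin{thm}\label{thm:kernel}
Assume (A) and (B1). Then $\P$-a.s., for every $\epsilon>0$, as $n\to\infty$ and uniformly in $t\ge(\tau+\epsilon)n$ with $t-n\|\xi\|_1$ even,
\[
-\log p_t(0,n\xi)=n\alpha(\xi)+(1+o(1))(t-\tau n)\lambda_t .
\]
\end{thm}

After averaging over the potential, the tail of $H$ is much heavier. Put
\[
c_*:=\min_{v>0}\bigl(\nu v+\mu_dv^{-2/d}\bigr)=\frac{d+2}2\,\nu^{2/(d+2)}\Bigl(\frac{2\mu_d}d\Bigr)^{d/(d+2)}.
\]

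\begin{thm}\label{thm:averaged}
Assume (A) and (B2), and let $\epsilon>0$. If $d\ge3$, then as $n\to\infty$, uniformly in $t\ge(\tau+\epsilon)n$,
\begin{equation}\label{eq:averaged}
-\log\E[Q_n(H\ge t)]=(c_*+o(1))(t-\tau n)^{d/(d+2)} .
\end{equation}
If $d=2$, the inequality ``$\ge$'' holds in this range, and equality holds when $t/n\to\infty$.
\end{thm}

\begin{rem}
Condition (B1) is only a normalization. Assume (A), let $m$ be the bottom of the support of $\omega(0)$, and mark with a tilde the objects belonging to $\omega-m$. Then $e(0,n\xi)Q_n(H=t)=e^{-mt}\tilde e(0,n\xi)\tilde Q_n(H=t)$. Theorem~\ref{thm:quenched} and Proposition~\ref{prop:conc} therefore give, for $t\ge(\tilde\tau+\epsilon)n$ of the right parity,
\[
-\log Q_n(H=t)=mt-n(\alpha(\xi)-\tilde\alpha(\xi))+(1+o(1))(t-\tilde\tau n)\tilde\lambda_t .
\]
\end{rem}

Two points are not settled here. The first is the matching bound in \eqref{eq:averaged} for $d=2$ and $t$ of order $n$. The second concerns the threshold $\tau$, which is defined in \eqref{eq:tau}. Let $\tau_-$ be the right derivative at $s=0$ of the Lyapunov exponent of $\omega+s$, evaluated at $\xi$. Chebyshev's inequality and Theorem~\ref{thm:quenched} show that $H/n$ concentrates on $[\tau_-,\tau]$ under $Q_n$. We expect that $\tau_-=\tau$, but we do not prove it, and none of our results relies on it. For the corresponding question in first passage percolation, see \cite{KRS}.

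\subsection{Earlier literature}
Kubota \cite{Kub} proved concentration inequalities for $a(0,x)$ in unbounded potentials. He singled out the upper deviation of $H(x)$, in the presence of pockets, as the quantity about which information was lacking, and left its analysis open. Theorems~\ref{thm:quenched} and \ref{thm:averaged} provide this analysis. In particular, they show that no exponential tail bound for $H(x)$ is available in that situation.

For Brownian motion in a Poissonian potential, Sznitman \cite{Szn95a} showed that the quenched mean of the crossing time grows at most linearly, although the crossing time has no exponential moment. The annealed crossing time was studied by Kosygina--Mountford \cite{KM} and Ioffe--Velenik \cite{IV}.

The quenched large deviation principles of Sznitman \cite{Szn94} and Zerner \cite{Zer} give the first term in Theorem~\ref{thm:kernel}. On their scale a slowdown costs nothing. The cost of surviving with no constraint on the endpoint was found by Donsker--Varadhan \cite{DV}, Sznitman \cite{Szn98}, Antal \cite{Ant} and Biskup--K\"onig \cite{BK}. Sznitman \cite{Szn95b} treated displacements of order $t/(\log t)^{2/d}$. There the travel time is negligible compared with $t$, so the correction $\tau n$ does not appear.

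The closest precedents for the form of our results are one-dimensional. For the random walk in random environment on $\Z$ with positive and zero drifts, Pisztora--Povel \cite{PP} and Pisztora--Povel--Zeitouni \cite{PPZ} obtained the exact quenched and averaged slowdown constants. Sznitman \cite{Szn99} studied slowdown by neutral pockets for that model in higher dimensions.

\subsection{Organization of the paper}
One would like to tilt $Q_n$ by $e^{\theta H}$, but under (B1) this has infinite mean for every $\theta>0$. We therefore split $H$ into the time spent near sites of substantial potential and the time spent in pockets.

Section~\ref{sect:near} deals with the first part, for which a small tilt is possible. This defines $\tau$. The tools are Talagrand's inequality \cite{Tal} and Alexander's convex hull method \cite{Ale}. Fluctuation bounds of this kind for Poissonian potentials are due to Sznitman \cite{Szn96}.

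Section~\ref{sect:pocket} deals with the second part. We condition on the loop erasure of the walk. This removes the effect of the target and reduces the problem to a sum of return probabilities along a self-avoiding path.

Section~\ref{sect:eigen} shows that an almost optimal pocket can be reached at negligible cost. For an arbitrary law this needs a steepness property of the Lifshitz tail, which we prove by deleting a hyperplane from the potential. The main results are assembled in Section~\ref{sect:proofs}.

We write $|\cdot|$ for the $\ell^\infty$-norm, $\dist$ for the associated distance, $\Lambda_r(x):=\{y\in\Z^d;|y-x|\le r\}$ and $\Lambda_r:=\Lambda_r(0)$. The positive constants $c,C$ may change from line to line, and never depend on $n$, $t$ or $\omega$. For each $y$ fix a shortest path $\pi_y$ from $0$ to $y$, and put $\sigma(y):=\sum_{z\in\pi_y}(\omega(z)+\log 2d)$. Under (A), Chebyshev's inequality gives a constant $C_1$ with
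\begin{equation}\label{eq:path}
\P(\sigma(y)>C_1|y|+h)\le Ce^{-ch},\qquad h\ge0 .
\end{equation}

\section{The time spent near obstacles}\label{sect:near}
In this section only (A) is assumed. Fix $\kappa>0$ with $q:=\P(\omega(0)<\kappa)<1$, and call $y$ an \emph{obstacle} if $\omega(y)\ge\kappa$. For an integer $R\ge1$ define
\begin{gather*}
\cP_R:=\{y\in\Z^d;\ \Lambda_R(y)\text{ contains no obstacle}\},\\
T_R:=\#\{k<H;S_k\notin\cP_R\},\qquad N_R:=\#\{k<H;S_k\in\cP_R\}.
\end{gather*}
Thus $H=T_R+N_R$. Constants in this section may depend on $R$.

\begin{thm}\label{thm:near}
For each $R$ there is $\tau_R\in[0,\infty)$ such that, for every $\epsilon\in(0,1)$,
\begin{gather}
\E[Q_n(T_R\ge\tau_Rn+\epsilon t)]\le Ce^{-ct},\qquad t\ge n\ge1,\label{eq:near-up}\\
\P\bigl(Q_n(T_R\ge(\tau_R-\epsilon)n)<\exp\{-n^{1/2+\epsilon}\}\bigr)\le Ce^{-n^c},\qquad n\ge1.\label{eq:near-low}
\end{gather}
\end{thm}

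\subsection{Tilted travel costs}
Let $\omega_\theta:=\omega-\theta\mathbf 1_{\Z^d\setminus\cP_R}$, and define $e_\theta$ and $a_\theta$ as before with $\omega_\theta$ in place of $\omega$. The $Q_n$-expectation of $e^{\theta T_R}$ equals $\exp\{a_0(0,n\xi)-a_\theta(0,n\xi)\}$. The potential $\omega_\theta$ is neither independent nor nonnegative, so we first check its basic properties.

\begin{lem}\label{lem:basic}
There are $\theta_R,c_1>0$ such that the following hold for $0\le\theta\le\theta_R$.
\begin{enumerate}
\item For every $\omega$, $x$ and stopping time $\zeta$, $E^x[e^{-\sum_{k<\zeta}\omega_\theta(S_k)};\zeta<\infty]\le2$.
\item $a_\theta(x,z)\le a_\theta(x,y)+a_\theta(y,z)$ for all $x,y,z$.
\item $\P(c_1|x|-h\le a_\theta(0,x)\le C_1|x|+h)\ge1-Ce^{-ch}$ for all $x$ and $h\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) This is Khas'minskii's argument. Kill the walk at each time $k$ with probability $1-e^{-\omega(S_k)}$. From a site outside $\cP_R$, it is killed within $dR+1$ time units with probability at least $(2d)^{-dR}(1-e^{-\kappa})$. Hence the total time $T$ that it spends outside $\cP_R$ has an exponential tail, uniformly in $\omega$ and $x$. The expectation in (1) is at most that of $e^{\theta T}$. Choose $\theta_R$ so small that (1) holds for all $\theta\le2\theta_R$.

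(2) Let $y\ne z$. Applying (1) to the time of the $j$-th round trip from $z$ to $y$ and back gives $(e_\theta(z,y)e_\theta(y,z))^j\le2$ for all $j$. So $e_\theta(z,y)e_\theta(y,z)\le1$. Now $e_\theta(x,y)e_\theta(y,z)$ is the expected weight of the walk up to its first visit to $z$ after $H(y)$. On $\{H(y)<H(z)\}$ this visit occurs at $H(z)$. On $\{H(z)<H(y)\}$ the part after $H(z)$ contributes the factor $e_\theta(z,y)e_\theta(y,z)\le1$. Hence $e_\theta(x,y)e_\theta(y,z)\le e_\theta(x,z)$.

(3) The upper bound follows from \eqref{eq:path}. By Schwarz's inequality and (1), $e_\theta^2\le e_0e_{2\theta}\le2e_0$. The walk visits at least $|x|$ distinct sites before $H(x)$, so $\E[e_0(0,x)]\le\E[e^{-\omega(0)}]^{|x|}$. Chebyshev's inequality gives the lower bound.
\end{proof}

The function $g_\theta(x):=\E[a_\theta(0,x)]$ is thus even and subadditive. Therefore $\alpha_\theta(x):=\lim_ng_\theta(nx)/n$ exists and extends to a norm on $\R^d$, with
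\[
c_1|x|\le\alpha_\theta(x)\le g_\theta(x)\le C|x|,\qquad x\in\Z^d .
\]
By H\"older's inequality, $\alpha_\theta(\xi)$ is concave in $\theta$. We define
\begin{equation}\label{eq:tau}
\tau_R:=\lim_{\theta\searrow0}\frac{\alpha(\xi)-\alpha_\theta(\xi)}\theta=\inf_{0<\theta\le\theta_R}\frac{\alpha(\xi)-\alpha_\theta(\xi)}\theta,\qquad\tau:=\sup_{R\ge1}\tau_R .
\end{equation}
The finiteness of $\tau$ will be shown in Section~\ref{sect:proofs}.

\subsection{Concentration around the Lyapunov exponent}

\begin{prop}\label{prop:conc}
For every $\epsilon>0$, uniformly in $0\le\theta\le\theta_R$,
\[
\P\bigl(|a_\theta(0,x)-\alpha_\theta(x)|>|x|^{1/2+\epsilon}\bigr)\le Ce^{-|x|^c},\qquad x\in\Z^d .
\]
\end{prop}

We use a standard consequence of Talagrand's convex distance inequality \cite[Theorem~4.1.1]{Tal}. Let $f$ be a function of finitely many independent coordinates. Suppose that for each point $w$ there are $b_j(w)\ge0$ with $\sum_jb_j(w)^2\le v$ and
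\[
f(w')\le f(w)+\sum_jb_j(w)\mathbf 1_{\{w_j\ne w_j'\}}\quad\text{for all }w' .
\]
Then $f$ differs from its median by more than $h$ with probability at most $4e^{-h^2/(4v)}$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:conc}]
We drop the index $\theta$. An event depending on $n$ is called \emph{likely} if it fails with probability at most $Ce^{-n^c}$, uniformly in $\theta$. This property is preserved under intersections of polynomially many events with common constants. Below, $n$ is large.

\emph{Step 1: chains.} Let $n^{1/5}\le\ell\le n$ and $|x|\le n$. A \emph{chain} is a sequence $0=u_0,\dots,u_k=x$ with
\[
k\le C_2n/\ell,\qquad|u_{i+1}-u_i|\le\ell,\qquad|u_j-u_i|\ge(j-i)\ell/C_2\quad(i<j<k).
\]
We claim that, for a suitable constant $C_2$, it is likely that some chain satisfies
\begin{equation}\label{eq:chain}
\sum_{i<k}a(u_i,u_{i+1})\le a(0,x)+Ck\log\ell .
\end{equation}
By Lemma~\ref{lem:basic}, it is likely that $c_1|u-v|-\sqrt\ell\le a(u,v)\le C_1|u-v|+\sqrt\ell$ for all $u,v\in\Lambda_{n^2}$. Work on this event. If $|x-u_i|\le\ell$, put $u_{i+1}=x$ and stop. Otherwise $e(u_i,x)\le\sum_{|w-u_i|=\ell}e(u_i,w)e(w,x)$, so we can choose $u_{i+1}$ at distance $\ell$ from $u_i$ with
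\[
a(u_i,u_{i+1})+a(u_{i+1},x)\le a(u_i,x)+C\log\ell .
\]
Each such step lowers $a(\cdot,x)$ by at least $c_1\ell/2$. Since $a\ge-\log2$, the procedure stops within $Cn/\ell$ steps, well before it could leave $\Lambda_{n^2}$. For $i<j<k$,
\[
(j-i)c_1\ell/2\le a(u_i,x)-a(u_j,x)\le a(u_i,u_j)\le C_1|u_j-u_i|+\sqrt\ell .
\]
This proves the claim.

\emph{Step 2: random fluctuations.} Call $\chi$ \emph{admissible} if the event $\{\max_{|x|\le n}|a(0,x)-g(x)|\le n^\chi\}$ is likely. By Lemma~\ref{lem:basic}, $\chi=2$ is admissible. Suppose that $\chi\in(1/2,2]$ is admissible, and put $\ell:=\lceil n^{1/(1+2\chi)}\rceil$.

For $|u-v|\le\ell$, let $a'(u,v)$ be the cost restricted to paths that stay in $\Lambda_{K\ell}(u)$. The discarded paths have weight at most $2\sum_{|w-u|=K\ell}e(u,w)$. So, for a large constant $K$, Lemma~\ref{lem:basic}(3) gives $|a'(u,v)-a(u,v)|\le1$ outside an event of probability $Ce^{-c\ell}$. Let $a''(u,v)$ be the point of $[g(v-u)-\ell^\chi,g(v-u)+\ell^\chi]$ nearest to $a'(u,v)$, and let
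\[
f:=\min_{\text{chains}}\sum_{i<k}a''(u_i,u_{i+1}).
\]
It is likely that $|a''-a|\le1$ for all pairs involved. By subadditivity and \eqref{eq:chain}, it is therefore likely that $|f-a(0,x)|\le C(n/\ell)\log n$.

View $f$ as a function of the potentials in the cubes of a partition of $\Z^d$ with side $\ell$. Each term $a''(u_i,u_{i+1})$ has oscillation at most $2\ell^\chi$ and depends on at most $C$ cubes. By the separation property, each cube affects at most $C$ terms of a given chain. Using the minimizing chain, we may apply Talagrand's inequality with $v=C(n/\ell)\ell^{2\chi}$.

Both $\sqrt v$ and $n/\ell$ are $O(n^{2\chi/(1+2\chi)})$. Hence, for every $\chi'>2\chi/(1+2\chi)$, it is likely that $a(0,x)$ lies within $n^{\chi'}$ of a deterministic number. As $\E[a(0,x)^2]\le Cn^2$, this number is within $n^{\chi'}+1$ of $g(x)$. So every $\chi'>2\chi/(1+2\chi)$ is admissible. The iterates of $\chi\mapsto2\chi/(1+2\chi)$ decrease to $1/2$, and thus every $\chi>1/2$ is admissible.

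\emph{Step 3: nonrandom fluctuations.} This step adapts the argument of Alexander \cite{Ale}. Fix $\chi\in(1/2,1)$ and define norms on $\R^d$ by
\[
m_\ell(x):=\min\Bigl\{\sum_ys_yg(y);\ s_y\ge0,\ \sum_ys_yy=x\Bigr\},
\]
where $y$ runs over $\Lambda_\ell\setminus\{0\}$. For $x\in\Z^d$, $m_\ell(x)$ decreases to $\alpha(x)$ as $\ell\to\infty$.

Let $\ell$ be large and $\ell<|y|\le2\ell$. The likely events of Steps 1 and 2, with $n=2\ell$, have nonempty intersection. Hence
\[
m_\ell(y)\le g(y)+C\ell^\chi\le(1+C\ell^{\chi-1})g(y).
\]
It follows that $m_\ell\le(1+C\ell^{\chi-1})m_{2\ell}$, and by iteration $m_\ell\le(1+C\ell^{\chi-1})\alpha$.

Put $\Delta(n):=\max_{|x|\le n}(g(x)-\alpha(x))$. Let $|x|\le n$ and $\ell:=\lfloor n/(2d)\rfloor$. The linear program defining $m_\ell(x)$ has an optimal solution with at most $d$ nonzero coefficients. The lattice point $x':=\sum_y(s_y-\lfloor s_y\rfloor)y$ then satisfies $|x'|\le n/2$. By subadditivity and $\alpha\le g$,
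\[
g(x)\le\sum_y\lfloor s_y\rfloor g(y)+\alpha(x')+\Delta(n/2)\le m_\ell(x)+\Delta(n/2).
\]
So $\Delta(n)\le Cn^\chi+\Delta(n/2)$, which gives $\Delta(n)\le Cn^\chi$. Together with Step 2 this proves the proposition.
\end{proof}

On the linear scale we need an exponential bound, in the spirit of Kesten's estimate for first passage percolation \cite{Kes}.

\begin{lem}\label{lem:lower}
For $0\le\theta\le\theta_R$ and $\epsilon>0$, $\P(a_\theta(0,x)\le(1-\epsilon)\alpha_\theta(x))\le Ce^{-c|x|}$.
\end{lem}
\begin{proof}
We again drop $\theta$. Let $\delta:=\epsilon/4$, let $\ell$ be a large constant, and put $B(u):=\{v\in\Z^d;\alpha(v-u)\le\ell\}$. Let $Y(u)\le2$ be the expected weight of the walk from $u$ until it exits $B(u)$. Call $u$ \emph{bad} if $Y(u)>e^{-(1-\delta)\ell}$. This event depends only on the potential within distance $R$ of $B(u)$. Since $Y(u)$ is at most the sum of $e(u,w)$ over the outer boundary of $B(u)$, Proposition~\ref{prop:conc} bounds its probability by $Ce^{-\ell^c}$.

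Put $u_0:=0$ and $A_i:=\bigcup_{j\le i}B(u_j)$, and let $u_{i+1}$ maximize $e(\cdot,x)$ on the outer boundary $\partial A_i$. Then $\alpha(u_i)\le i(\ell+C)$, so $x\notin A_i$ for $i<k:=\lfloor\alpha(x)/(\ell+C)\rfloor$. For such $i$, Lemma~\ref{lem:basic}(1) at the exit time of $A_i$ shows that $e(\cdot,x)\le2e(u_{i+1},x)$ on $A_i\cup\partial A_i$. Hence $e(u_i,x)\le2Y(u_i)e(u_{i+1},x)$, and
\[
e(0,x)\le2^{k+1}\prod_{i<k}Y(u_i).
\]
If fewer than $\delta k$ of the $u_i$ are bad, this gives $a(0,x)>(1-\epsilon)\alpha(x)$ for large $\ell$ and $x$.

The set $\{u_i\}_{i<k}$ contains $0$, is $\ell$-separated for $\alpha$, and is connected by steps of $\alpha$-length at most $\ell+C$. There are at most $(C\ell^d)^k$ such sets. Among any $\delta k$ points of such a set, at least $c\delta k$ have disjoint dependence regions, with $c$ independent of $\ell$. So the remaining case has probability at most $(C\ell^d)^k2^k(Ce^{-\ell^c})^{c\delta k}$, which is at most $e^{-k}$ for large $\ell$.
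\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}
Write $a_\theta=a_\theta(0,n\xi)$. For \eqref{eq:near-up}, fix $\theta\in(0,\theta_R]$ with $\alpha(\xi)-\alpha_\theta(\xi)\le\theta(\tau_R+\epsilon/4)$. We claim that, outside an event of probability $Ce^{-ct}$,
\[
a_0\le n\alpha(\xi)+\theta\epsilon t/4,\qquad a_\theta\ge n\alpha_\theta(\xi)-\theta\epsilon t/4 .
\]
If $t/n$ exceeds a large constant, this follows from Lemma~\ref{lem:basic}(3). Otherwise it follows from Lemma~\ref{lem:lower} and from Kubota's upper tail bound \cite[Section~2]{Kub}: under (A), for each $\delta>0$,
\[
\P(a(0,x)\ge\alpha(x)+\delta\|x\|_1)\le Ce^{-c\|x\|_1}.
\]
When both inequalities hold,
\[
Q_n(T_R\ge\tau_Rn+\epsilon t)\le\exp\{a_0-a_\theta-\theta\tau_Rn-\theta\epsilon t\}\le e^{-\theta\epsilon t/4}.
\]
This proves \eqref{eq:near-up}.

For \eqref{eq:near-low}, take $\theta:=n^{-1/2+\epsilon/2}$ with $n$ large. By Proposition~\ref{prop:conc} and \eqref{eq:tau}, outside an event of probability $Ce^{-n^c}$ we have $a_0\le Cn$ and
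\[
E_{Q_n}[e^{\theta T_R}]\ge\exp\{\theta\tau_Rn-Cn^{1/2+\epsilon/4}\}\ge2e^{\theta(\tau_R-\epsilon)n}.
\]
So the event $G:=\{T_R\ge(\tau_R-\epsilon)n\}$ carries at least half of this expectation, and the expectation is at least $1$. Schwarz's and Jensen's inequalities now give
\[
\frac14\le Q_n(G)\,E_{Q_n}[e^{2\theta T_R}]\le Q_n(G)\,(2e^{a_0})^{2\theta/\theta_R}\le Q_n(G)\,e^{C\theta n}.
\]
Since $\theta n=n^{1/2+\epsilon/2}$, \eqref{eq:near-low} follows.\qed

\section{The time spent in pockets}\label{sect:pocket}
For $D\subset\Z^d$, let $p_k^D$ be the kernel $p_k$ restricted to paths in $D$. If $D$ is finite, the matrix $p_1^D$ is diagonally conjugate to the symmetric matrix
\[
P_D(y,y'):=(2d)^{-1}e^{-(\omega(y)+\omega(y'))/2}\mathbf 1_{\{\|y-y'\|_1=1\}},\qquad y,y'\in D .
\]
In particular $p_k^D(z,z)=P_D^k(z,z)$. Let $\rho(D)$ be the norm of $P_D$. If $\cE_1(f)$ and $\cE_2(f)$ denote the two terms of $\cE(f)$, then $\rho(D)$ is the maximum of $(1-\cE_1(f))/(1+\cE_2(f))$ over unit vectors $f$ supported in $D$. Hence
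\begin{equation}\label{eq:rho}
1-\lambda(D)\le\rho(D)\le\frac1{1+\lambda(D)} .
\end{equation}

The next proposition says that, after an allowance of $\delta t$ steps, each step in a pocket costs almost as much as a step in the best pocket available.

\begin{prop}\label{prop:pocket}
For each $\delta\in(0,1)$ there is $R=R(\delta)$ such that, for every $\eta\in(0,1)$ and all large $t$, the following holds with probability at least $1-\exp\{-t^{1-\eta}\}$. For all $n\ge1$, $u\in\R$, $D\subset\Lambda_{2t}$ and $\rho\in(0,1)$ with $\rho\ge\rho(D)$,
\[
Q_n\bigl(N_R\ge u,\ H\le2t,\ S_k\in D\text{ for }k<H\bigr)\le\rho^{(1-\delta)(u-\delta t)} .
\]
\end{prop}

We begin with a bound of greedy lattice animal type, proved by the usual coarse graining \cite{CGGK,Mar}. Put
\[
s_j(z):=E^z\bigl[e^{-\sum_{k<j}\omega(S_k)}\bigr],\qquad X_K(z):=s_{K-1}(z)\vee\mathbf 1_{\{z\in\cP_K\}} .
\]
The variable $X_K(z)\in[0,1]$ depends only on the potential in $\Lambda_K(z)$. The walk stays within distance $K^{1/3}$ of its starting point for $K$ steps with probability at most $Ce^{-cK^{1/3}}$, and each distinct visited site contributes a factor at most $\E[e^{-\omega(0)}]<1$. Therefore
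\begin{equation}\label{eq:XK}
\E[X_K(0)]\le Ce^{-cK^{1/3}} .
\end{equation}
Let $W(K,L)$ be the maximum of $\sum_{\dist(z,\Gamma)\le L}X_K(z)$ over all nearest-neighbor paths $\Gamma$ that start at $0$ and have at most $2t$ steps.

\begin{lem}\label{lem:animal}
Given $A\ge d+2$, for all large $K$ and all integers $L,t$ with $K^{d+2}\le L\le K^A\wedge2t$,
\[
\P(W(K,L)\ge t/K)\le\exp\{-ctK^{-d-1}\}.
\]
\end{lem}
\begin{proof}
Record the points $v_i:=\lfloor\Gamma(iL)/L\rfloor$ for $i\le2t/L$, keeping $\Gamma$ constant after its last step. The $L$-neighborhood of $\Gamma$ lies in $U:=\bigcup_i\Lambda_{3L}(Lv_i)$. There are at most $3^{2dt/L}$ possible sets $U$, and each has $\#U\le CtL^{d-1}$.

The sites of $U$ with $X_K\le L^{-d}$ contribute at most $Ct/L\le t/(2K)$. So if $W(K,L)\ge t/K$, some $U$ contains $t/(2K)$ sites with $X_K>L^{-d}$. Among these are $m:=\lceil ctK^{-d-1}\rceil$ sites at mutual distances larger than $2K$. By independence, the probability of this is at most
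\[
3^{2dt/L}\Bigl(\frac{e\,\#U}m\,L^d\,\E[X_K(0)]\Bigr)^m .
\]
For large $K$ the first factor is at most $e^m$, and by \eqref{eq:XK} the second is at most $e^{-2m}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:pocket}]
Let $x:=n\xi$ and $D':=D\setminus\{x\}$. For a path $l=(l_0,\dots,l_k)$ put $|l|:=k$ and
\[
w(l):=\prod_{i<k}\frac{e^{-\omega(l_i)}}{2d},\qquad N(l):=\#\{i<k;l_i\in\cP_R\}.
\]
For a self-avoiding path $\Gamma$ from $0$ to $x$ in $D'\cup\{x\}$, let $Z_s(\Gamma)$ be the sum of $w(l)e^{sN(l)}$ over all paths $l$ from $0$ to $x$ that lie in $D'$ before their last step and have loop erasure $\Gamma$. The loop-erasure formula \cite[Section~9.5]{LL} states that
\begin{equation}\label{eq:LE}
Z_s(\Gamma)=w(\Gamma)e^{sN(\Gamma)}\exp\Bigl\{\sum_l\frac{w(l)e^{sN(l)}}{|l|}\Bigr\},
\end{equation}
where the sum is over rooted loops of positive length in $D'$ that meet $\Gamma$. It is valid whenever the one-step weights on $D'$ have spectral radius less than one. We use it for $0$ and for $s:=(1-\delta)\log(1/\rho)$. In the latter case the spectral radius is at most $e^s\rho=\rho^\delta<1$.

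We have $e^{sN(l)}-1\le sN(l)e^{s|l|}$. By cyclic rotation of the root, the factor $N(l)/|l|$ may be replaced by $\mathbf 1_{\{l_0\in\cP_R\}}$ in the sum over loops. Hence \eqref{eq:LE} gives $Z_s(\Gamma)\le e^{sM(\Gamma)}Z_0(\Gamma)$, where
\[
M(\Gamma):=\sum_{z\in D\cap\cP_R}\ \sum_{k\ge\dist(z,\Gamma)}e^{sk}p_k^D(z,z).
\]
The terms with $k=0$ account for $N(\Gamma)$. A path with $H\le2t$ has a loop erasure with $|\Gamma|\le2t$, and $\sum_\Gamma Z_0(\Gamma)\le e(0,x)$. By Chebyshev's inequality it therefore suffices to show that, with the stated probability,
\begin{equation}\label{eq:M}
M(\Gamma)\le\delta t\qquad\text{for all }D,\ \rho\text{ and }\Gamma\text{ with }|\Gamma|\le2t .
\end{equation}

Only even $k$ contribute to $M(\Gamma)$. With $j:=\lfloor\delta k/2\rfloor$, the spectral theorem gives
\[
e^{sk}p_k^D(z,z)\le e^{sk}\rho^{k-2j}p_{2j}^D(z,z)\le p_{2j}^{\Lambda_{2t}}(z,z).
\]
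Each $j$ arises from at most $3/\delta$ values of $k$, and $k\le2(j+1)/\delta$. The right side is at most $e^{-cj/t^2}$, so its sum over $j\ge t^3$ and $z\in\Lambda_{2t}$ is bounded. It is also at most $Cs_j(z)/(j+1)$, because $P^y(S_j=z)\le C/(j+1)$ when $d\ge2$. Grouping $j+1\in[K,2K)$ for $K=1,2,4,\dots$, we get
\[
M(\Gamma)\le\frac C\delta\Bigl(1+\sum_{K\le t^3}\Sigma_K\Bigr),\qquad\Sigma_K:=\sum_{\substack{z\in\Lambda_{2t}\cap\cP_R\\\dist(z,\Gamma)\le4K/\delta}}s_{K-1}(z).
\]
This bound no longer involves $D$ or $\rho$.

Let $R\ge4/\delta$ be large, and let $K_1$ be the largest power of two not exceeding $t^{\eta/(d+2)}$. Then
\[
\Sigma_K\le
\begin{cases}
W(R,R^{d+2}),&K\le R,\\
W(K,K^{d+2}),&R<K\le K_1,\\
W(K_1,2t),&K>K_1 .
\end{cases}
\]
Apply Lemma~\ref{lem:animal} with $A=d+2$ in the first two cases, and with $A=A(\eta)$ in the third. For large $t$, outside an event of probability $\exp\{-t^{1-\eta}\}$, we obtain
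\[
M(\Gamma)\le\frac C\delta\Bigl(1+\frac{t\log R}R+\frac{t\log t}{K_1}\Bigr).
\]
This gives \eqref{eq:M} once $R=R(\delta)$ and then $t$ are large.
\end{proof}

\section{The principal eigenvalue}\label{sect:eigen}
Fix a closed coordinate orthant $O\subset\Z^d$ that does not contain $\xi$. Loops in $O$ avoid every target $n\xi$, so they can be used to delay the crossing.

\begin{prop}\label{prop:eigen}
Assume (A) and (B1). Then, $\P$-a.s.:
\begin{enumerate}
\item $\lambda_t\to0$, $\lambda_{2t}/\lambda_t\to1$, and $\lambda_t\ge c(\log t)^{-2}$ for all large $t$.
\item For each $\delta>0$, all large $t$ and all even $k\ge\delta t$,
\[
p_k^O(0,0)\ge\exp\{-(1+\delta)k\lambda_t\}.
\]
\end{enumerate}
\end{prop}

The best pocket in $\Lambda_t$ may lie at distance of order $t$, and reaching it then costs far more than $t\lambda_t$. We need slightly worse pockets to be much more frequent. Let $F_r(\lambda):=\P(\lambda(\{1,\dots,r\}^d)\le\lambda)$.

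\begin{lem}\label{lem:steep}
For all $r\ge1$ and all sufficiently small $\lambda>0$,
\[
F_r(\lambda)\le r^de^{-c/\sqrt\lambda}\,F_r\bigl((1+C\sqrt\lambda)\lambda\bigr).
\]
\end{lem}
\begin{proof}
Suppose that $f$ is supported in the cube, $\|f\|_2=1$ and $\cE(f)\le\lambda$. Let $f_j$ be the restriction of $f$ to the hyperplane $\Pi_j:=\{y_1=j\}$, and put $m_j:=\|f_j\|_2^2$. Let $\cE^{(j)}$ be the sum of the terms of $\cE(f)$ that involve a site of $\Pi_j$. Since $\sum_j\cE^{(j)}\le2\lambda$, some $j\in\{1,\dots,r\}$ satisfies $m_j>0$ and $\cE^{(j)}\le2\lambda m_j$. Moreover,
\[
m_j\le\sum_i\|f_{i+1}-f_i\|_2\bigl(\|f_{i+1}\|_2+\|f_i\|_2\bigr)\le C\sqrt\lambda .
\]
We draw two consequences.

First, delete $\Pi_j$ from both $\omega$ and $f$, and close the gap by shifting $\{y_1>j\}$ by one unit. The new function is still supported in the cube and has squared norm $1-m_j$. Its energy in the new potential $\omega^{(j)}$ is at most $\lambda+\cE^{(j)}$, because
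\[
\|f_{j+1}-f_{j-1}\|_2^2\le2\|f_{j+1}-f_j\|_2^2+2\|f_j-f_{j-1}\|_2^2 .
\]
So the eigenvalue of the cube for $\omega^{(j)}$ is at most $(1+C\sqrt\lambda)\lambda$.

Second, some line in $\Pi_j$ parallel to the second axis carries a nonzero restriction $h$ of $f$ whose one-dimensional energy is at most $2\lambda\|h\|_2^2$. Let $m-1$ be the length of the longest run of consecutive non-obstacles on this line inside the cube. Each site of the line is within distance $m$ of an obstacle or of a zero of $h$. Schwarz's inequality then bounds $\|h\|_2^2$ by $Cm^2$ times the energy of $h$. Hence $\Pi_j$ contains, inside the cube, a run of at least $c/\sqrt\lambda$ non-obstacles.

For fixed $j$, the potential $\omega^{(j)}$ has law $\P$ and is independent of the potential on $\Pi_j$. A given run has probability at most $q^{c/\sqrt\lambda}$. Summing over the $r^d$ possible starting sites of the run proves the lemma.
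\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:eigen}]
Fix $\beta\in(0,1]$ and let $\lambda$ run through the small terms of the sequence $(1+\beta)^{-i}$. Put
\[
r:=\lceil1/\lambda\rceil,\qquad F:=F_r((1+\beta)\lambda),\qquad T:=\lambda F^{-1/d}.
\]
By (B1), $F>0$. Lemma~\ref{lem:steep} gives $F_r((1+\beta)^2\lambda)\ge e^{c/\sqrt\lambda}F$, and in particular $T\ge e^{c/\sqrt\lambda}$.

We use the standard localization of the quadratic form. Choose a unit vector $\varphi$ supported in a cube of side $r$ with $\cE_1(\varphi)\le Cr^{-2}$. For every unit vector $f$,
\[
\sum_z\|\varphi(\cdot-z)f\|_2^2=1,\qquad\sum_z\cE(\varphi(\cdot-z)f)\le\cE(f)+Cr^{-2}.
\]
So $\lambda(\Lambda_T)\le\lambda$ implies that some cube of side $r$ meeting $\Lambda_T$ has eigenvalue at most $(1+\beta)\lambda$. This has probability at most $CT^dF=C\lambda^d$.

On the other hand, $O\cap\Lambda_{\lambda^3T}$ contains at least $c\lambda^{5d}/F$ disjoint cubes of side $r$. The probability that none has eigenvalue at most $(1+\beta)^2\lambda$ is at most $\exp\{-c\lambda^{5d}e^{c/\sqrt\lambda}\}$. Both bounds are summable in $i$. Almost surely, neither event occurs for large $i$, and in particular $\lambda_t\to0$.

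Given large $t$, choose $\lambda$ in the sequence with $\lambda/(1+\beta)<\lambda_t\le\lambda$. As $\lambda(\Lambda_T)>\lambda$, we have $t>T$. This gives $\lambda_t\ge c(\log t)^{-2}$. It also gives a cube
\[
B\subset O\cap\Lambda_{t\lambda_t^2}\qquad\text{with}\qquad\lambda(B)\le(1+\beta)^3\lambda_t .
\]
Since $B\subset\Lambda_{t/2}$ and $\beta$ is arbitrary, (1) follows.

Let $y$ maximize the Perron vector of $P_B$. Then $p_j^B(y,y)\ge\rho(B)^j/\#B$ for all even $j$. By \eqref{eq:path} and the Borel--Cantelli lemma, $\sigma(y)\le Ct\lambda_t^2$ for large $t$. Let the walk follow $\pi_y\subset O$, stay in $B$ for $k-2\|y\|_1$ steps, and return along $\pi_y$. By \eqref{eq:rho},
\[
p_k^O(0,0)\ge e^{-Ct\lambda_t^2}\,t^{-d}\bigl(1-(1+\beta)^3\lambda_t\bigr)^k .
\]
Taking $\beta$ small in terms of $\delta$ proves (2).
\end{proof}

\section{Proofs of the main results}\label{sect:proofs}

\subsection{Proof of Theorem~\ref{thm:quenched}}
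Let $\delta\in(0,1/6]$ and $R=R(\delta)$. Since $H=T_R+N_R$,
\begin{equation}\label{eq:split}
\begin{split}
Q_n(t\le H\le2t)&\le Q_n(T_R\ge\tau_Rn+\delta t)\\
&\quad+Q_n\bigl(N_R\ge(1-\delta)t-\tau_Rn,\ H\le2t\bigr).
\end{split}
\end{equation}
We apply \eqref{eq:near-up} with Chebyshev's inequality, Proposition~\ref{prop:pocket} with $D=\Lambda_{2t}$, and the Borel--Cantelli lemma. Almost surely, for all large $n$ and all $t\ge n$, the right side of \eqref{eq:split} is at most
\[
e^{-ct}+(1+\lambda_{2t})^{-(1-\delta)((1-2\delta)t-\tau_Rn)} .
\]
Suppose in addition that $(1-3\delta)t\ge\tau_Rn$, and sum this bound over $t,2t,4t,\dots$. By Proposition~\ref{prop:eigen}(1), the logarithm of each term grows in absolute value by a factor at least $3/2$ at each doubling. We obtain
\begin{equation}\label{eq:upper}
Q_n(H\ge t)\le\exp\bigl\{-(1-3\delta)\bigl((1-2\delta)t-\tau_Rn\bigr)\lambda_t\bigr\}.
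\end{equation}

Take $\delta=1/6$ and $R_0:=R(1/6)$. Then \eqref{eq:upper} gives
\[
Q_n(H\ge(2\tau_{R_0}+1)n)\le\exp\{-cn/(\log n)^2\}.
\]
As $H\ge T_R$, comparison with \eqref{eq:near-low} shows that $\tau_R\le2\tau_{R_0}+1$ for every $R$. Hence $\tau<\infty$. Also $\tau\ge\|\xi\|_1$, since otherwise \eqref{eq:upper} with small $\delta$ would contradict $H\ge n\|\xi\|_1$. Assertion (2) follows from \eqref{eq:near-low} and the Borel--Cantelli lemma, with $R$ chosen so that $\tau_R>\tau-\epsilon/2$.

For $t\ge(\tau+\epsilon)n$ we have $t\le(1+\tau/\epsilon)(t-\tau n)$. Since $\tau_R\le\tau$ and $\delta$ is arbitrary, \eqref{eq:upper} yields the upper bound on the probabilities in (1).

For the lower bound, let $\delta<\epsilon/2$. By (2) and the upper bound just proved, for large $n$ there is $j$ with $|j-\tau n|\le\delta n$ and $Q_n(H=j)\ge\exp\{-n^{3/4}\}$. If $t-n\|\xi\|_1$ is even, so is $t-j$, and $t-j\ge ct$. Attach a loop in $O$ of length $t-j$ to the beginning of the path. Proposition~\ref{prop:eigen}(2) gives
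\[
Q_n(H=t)\ge p_{t-j}^O(0,0)\,Q_n(H=j)\ge\exp\bigl\{-(1+\delta)(t-\tau n+\delta n)\lambda_t-n^{3/4}\bigr\}.
\]
The term $n^{3/4}$ is negligible by Proposition~\ref{prop:eigen}(1). For $t$ of the other parity, use $Q_n(H\ge t)\ge Q_n(H=t+1)$.\qed

\subsection{Proof of Theorem~\ref{thm:kernel}}
Decomposing at the first visit to $n\xi$,
\[
p_t(0,n\xi)=e(0,n\xi)\sum_{j\le t}Q_n(H=j)\,p_{t-j}(n\xi,n\xi).
\]
By Proposition~\ref{prop:conc}, almost surely $a(0,n\xi)=n\alpha(\xi)+O(n^{3/4})$. The term $j=t$ gives the lower bound on $p_t(0,n\xi)$.

For the upper bound, note that
\[
p_{t-j}(n\xi,n\xi)\le\rho(\Lambda_{2t})^{t-j}\le e^{-(1-o(1))(t-j)\lambda_t}.
\]
Use $Q_n(H=j)\le1$ for $j\le(\tau+\delta)n$. For larger $j$, use Theorem~\ref{thm:quenched} and $\lambda_j\ge\lambda_t$. Each of the at most $t$ terms of the sum is then bounded by $\exp\{-(1-o(1))(t-\tau n-\delta n)\lambda_t\}$. Since $\delta$ is arbitrary, the theorem follows.\qed

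\subsection{Proof of Corollary~\ref{cor:atom}}
Let $(X_s)$ be the continuous-time simple random walk with jump rate one, and put
\[
U(v):=\E\Bigl[E^0\Bigl[\exp\Bigl\{-\int_0^v(e^{\omega(X_s)}-1)\,ds\Bigr\}\Bigr]\Bigr].
\]
Under (B2), the Donsker--Varadhan asymptotics state that $\log U(v)\sim-c_*v^{d/(d+2)}$ as $v\to\infty$; see \cite{DV}, and \cite{BK} for general potentials with an atom at zero. Bounding the top eigenvalue of the Dirichlet semigroup by its trace, we get for every finite $D$
\begin{equation}\label{eq:DV}
\E[e^{-v\lambda(D)}]\le\#D\cdot U(v)=\#D\cdot\exp\{-(c_*+o(1))v^{d/(d+2)}\}.
\end{equation}
Chebyshev's inequality with the optimal $v$ gives, as $\lambda\to0$,
\[
\P(\lambda(D)\le\lambda)\le\#D\cdot\exp\{-(\nu+o(1))(\mu_d/\lambda)^{d/2}\}.
\]
Let $(D_n)$ be increasing sets with $\#D_n\le Cn^b$. The Borel--Cantelli lemma along powers of two yields, almost surely,
\begin{equation}\label{eq:Dn}
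\lambda(D_n)\ge(1-o(1))\mu_d\Bigl(\frac\nu{b\log n}\Bigr)^{2/d}.
\end{equation}
Conversely, for each $\delta>0$, the box $\Lambda_n$ eventually contains a Euclidean ball of volume $(1-\delta)\nu^{-1}d\log n$ on which $\omega=0$. Hence $\lambda_n\sim\mu_d(\nu/(d\log n))^{2/d}$, and the first assertion follows from \eqref{eq:ldp}.

For the second, let $D_n:=\{y;\dist(y,[0,n\xi])\le n^{1-\eta}\}$ and $t:=\lceil un\rceil$. By \eqref{eq:Dn} with $b=d-\eta(d-1)$, eventually $\lambda(D_n)\ge(1+c)\lambda_n$. Repeat \eqref{eq:split} for paths confined to $D_n$, using Proposition~\ref{prop:pocket} with $D=D_n\cap\Lambda_{2t}$ and small $\delta$. Bound $Q_n(H\ge2t)$ by Theorem~\ref{thm:quenched}. With a smaller $c$, this gives
\[
Q_n(H\ge t,\ S_k\in D_n\text{ for }k\le H)\le\exp\{-(1+c)(u-\tau)n\lambda_n\}.
\]
By \eqref{eq:ldp}, this is negligible compared with $Q_n(H\ge t)$.\qed

\subsection{Proof of Theorem~\ref{thm:averaged}}
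Let $t\ge(\tau+\epsilon)n$, and let $\delta$ be small in terms of $\epsilon$. Take expectations in \eqref{eq:split}, and use \eqref{eq:near-up} and Proposition~\ref{prop:pocket} with $\eta=1/(d+2)$. With $v:=(1-\delta)((1-2\delta)t-\tau n)$,
\[
\E[Q_n(t\le H\le2t)]\le Ce^{-ct}+\exp\{-t^{(d+1)/(d+2)}\}+\E[(1+\lambda_{2t})^{-v}].
\]
Distinguishing whether $\lambda_{2t}>\delta$, the last term is at most $(1+\delta)^{-v}+\E[e^{-(1-\delta)v\lambda_{2t}}]$. Apply \eqref{eq:DV}, sum over $t,2t,4t,\dots$, and let $\delta\to0$. This proves ``$\ge$'' in \eqref{eq:averaged} for all $d\ge2$.

For the opposite inequality we plant a pocket near the origin. Let $k$ be the least even integer that is at least $t-(\tau-\delta)n$ if $d\ge3$, and at least $t$ if $d=2$. Choose a lattice Euclidean ball $B\subset O\cap\Lambda_r$, with integer $r$ of order $t^{1/(d+2)}$, whose volume $v$ asymptotically minimizes $\nu v+k\mu_dv^{-2/d}$. Let $\omega'$ equal $0$ on $B$ and $\omega$ elsewhere, and mark the corresponding objects with a prime. The law of $\omega'$ is $\P$ conditioned on $\omega=0$ on $B$. Also $\lambda'(B)\sim\mu_d(\#B)^{-2/d}$, by the convergence of discrete Dirichlet eigenvalues. Since $\omega'\le\omega$, attaching a loop gives
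\begin{equation}\label{eq:plant}
Q_n'(H\ge t)\ge p_k'^{\,O}(0,0)\,Q_n(H\ge t-k)\,\frac{e(0,n\xi)}{e'(0,n\xi)} .
\end{equation}

By \eqref{eq:path} and \eqref{eq:near-low}, with probability at least $1/2$,
\[
\max_{y\in\Lambda_{r+1}}\sigma(y)\le Cr\qquad\text{and}\qquad Q_n(H\ge t-k)\ge\exp\{-o(t^{d/(d+2)})\}.
\]
For $d\ge3$ the second bound uses $d/(d+2)>1/2$. For $d=2$ it is trivial, as $t-k\le0$. We work on this event. As in the proof of Proposition~\ref{prop:eigen},
\[
p_k'^{\,O}(0,0)\ge e^{-Cr}(1-\lambda'(B))^k/\#B .
\]

It remains to bound the ratio in \eqref{eq:plant}. If $n\xi\in\Lambda_{r+1}$, it is at least $e(0,n\xi)\ge e^{-Cr}$. Otherwise, split the paths counted in $e'(0,n\xi)$ at their last site $y$ in $\Lambda_{r+1}$. The first part has total weight at most the mean number of visits of the simple random walk to $y$ before $H$. This is at most $2d\|n\xi-y\|_1\le Ct$, because effective resistance is bounded by graph distance. The second part avoids $B$, so its total weight is at most $e(y,n\xi)\le e^{\sigma(y)}e(0,n\xi)$. Summing over $y$, the ratio is again at least $e^{-Cr}$.

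Since $r=o(t^{d/(d+2)})$, we conclude that
\begin{align*}
\E[Q_n(H\ge t)]&\ge e^{-\nu\#B}\,\E[Q_n'(H\ge t)]\\
&\ge\exp\bigl\{-\nu\#B-k\lambda'(B)-o(t^{d/(d+2)})\bigr\}=\exp\bigl\{-(c_*+o(1))k^{d/(d+2)}\bigr\}.
\end{align*}
If $d\ge3$, let $\delta\to0$. If $d=2$ and $t/n\to\infty$, then $k\sim t-\tau n$. In both cases \eqref{eq:averaged} follows.\qed

\end{document}
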